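# A Newton-Type Method with a Fast Global Rate for Nonlinear Monotone Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable complementarity problems with a monotone, continuously differentiable mapping $F$ over the nonnegative orthant, the semidefinite cone or any other symmetric cone of rank $n$. We give a Newton-type method whose only subproblems are uniquely solvable linear systems and spectral decompositions. Suppose that a solution $x^*$, $F(x^*)$ and $F(0)$ are bounded by constants in the spectral norm, and that $F'$ is $H$-Lipschitz. Then $\tilde O(\varepsilon^{-1/2}+(\sqrt nH/\varepsilon)^{2/5})$ linear systems reduce both the mean absolute residual and the mean complementarity gap to $\varepsilon$. On the orthant, a variant that needs no problem constants drives the residual to zero and converges superlinearly when a BD-regular solution exists. The convergence is quadratic if $F'$ is also locally Lipschitz. Finally, we show that deterministic first-order methods, and splitting methods with scalar step sizes, need order $\varepsilon^{-1}$ steps in high dimension, even for linear programs.

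## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be monotone and continuously differentiable. We consider

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 .$$

With the Fischer–Burmeister function $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ [10], this problem becomes the equation $\Phi(x)=0$, where $\Phi_i(x)=\phi(x_i,F_i(x))$. We measure accuracy by

$$\operatorname{res}(x)=\frac1n\left(\|\Phi(x)\|_1+|x^TF(x)|\right). \tag{1}$$

Following De Luca et al. [6], Yamashita and Fukushima [24] applied a Newton method to $\Phi$, and modified its matrix so that every linear system is solvable. They proved that accumulation points are solutions, and that convergence to a BD-regular one is superlinear, or quadratic under more smoothness. Solodov and Svaiter [23] obtained convergence of the whole sequence whenever a solution exists. Dan et al. [5], and recently Lee and Wright [16], obtained fast local convergence under error bounds. These results do not bound the number of linear systems needed to reach a given accuracy.

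Three kinds of methods have global bounds. In describing them, we regard the entries of $x^*$, $F(x^*)$ and $F(0)$ as bounded, so that the initial distance $D$ is $O(\sqrt n)$.

First-order methods need $\tilde O(\varepsilon^{-1})$ steps when $F$ has a bounded Lipschitz constant [7, 21]. Path-following methods solve affine problems with $\tilde O(\sqrt n)$ linear systems [15], and a smoothing Newton method now does the same for symmetric cone programs [4]. The factor $\sqrt n$ persists for nonlinear mappings [19].

Anchored second-order methods [3, 12, 25, 26] have recently reached the optimal number $\tilde O((HD^2/\delta)^{2/5})$ of Jacobian evaluations for a Euclidean residual $\delta$. Taking $\delta=\sqrt n\,\varepsilon$ gives $\tilde O((\sqrt nH/\varepsilon)^{2/5})$. With constraints, however, their steps are variational inequalities whose cost is not counted.

The method of this paper needs

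$$\tilde O\left(\varepsilon^{-1/2}+(\sqrt nH/\varepsilon)^{2/5}\right) \tag{2}$$

linear systems in total, when those entries are bounded and $F'$ is $H$-Lipschitz. Thus the constraints add only $\tilde O(\varepsilon^{-1/2})$ to the Jacobian count above, whatever the dimension and the size of $F'$. No resolvent of $F$ is assumed to be available, and the guarantee concerns the residual at the last iterate. The result holds on every symmetric cone, with eigenvalues in place of entries. For $H$ of order one, (2) is smaller than both $\varepsilon^{-1}$ and $\sqrt n$ when $n^{-3/4}\ll\varepsilon\ll n^{-1/3}$. For $H=0$, the range is $n^{-1}\ll\varepsilon\ll1$.

Theorem 3.1 covers an arbitrary modulus of continuity of $F'$. Theorems 4.1 and 4.2 combine it with the local rates of [24], and Section 5 shows that scalar step sizes cannot give (2).

The central device is to regularize in the metric given by a truncated *square root* of the interior-point scaling. Several other ingredients are borrowed:

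- Comparison with a dominated solution comes from infeasible interior-point methods [14].
- Perturbing the central path to take fewer than $\sqrt n$ steps is known for network flows [13, 18].
- Splitting methods were applied to barrier subproblems in [17], and their metrics were studied in [11].
- Anchored proximal steps with a predictor follow [25, 26], and our inner continuation resembles those of [1, 3].

Throughout, $O(\cdot)$ in a formal statement hides only an absolute constant, $\tilde O(\cdot)$ also hides logarithms, and arithmetic is exact. The diagonal matrix with diagonal $a$ is $D_a$.

## 2. Preliminaries

Let $V$ be a Euclidean Jordan algebra of rank $n$, with product $\circ$, unit $e$, cone of squares $\Omega$ and quadratic representation $P$ [9]. For NCP($F$), we have $V=\mathbb R^n$, $\Omega=\mathbb R^n_+$ and $P(a)=D_a^2$. For symmetric matrices, $\Omega$ is the semidefinite cone and $P(a)b=aba$.

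Each $a\in V$ has a spectral decomposition $a=\sum_i a_ie_i$, and scalar functions act on the eigenvalues $a_i$. This defines the positive and negative parts $a_+$ and $a_-$. The norms $\|a\|_1$, $\|a\|$ and $\|a\|_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the eigenvalues. We normalize as follows:

$$\langle a,b\rangle=\tfrac1n\operatorname{tr}(a\circ b),\qquad |a|=\langle a,a\rangle^{1/2},\qquad |a|_1=\tfrac1n\|a\|_1\le|a| .$$

**Definition 2.1** For $\nu>0$, we write $a\in C_\nu(b)$ if $b\in\operatorname{int}\Omega$ and $a=\nu b^{-1}$. We write $a\in C_0(b)$ if $a,b\in\Omega$ and $\langle a,b\rangle=0$. In both cases $\langle a,b\rangle=\nu$.

Let $F:V\to V$ be monotone with respect to $\langle\cdot,\cdot\rangle$ and continuously differentiable. The complementarity problem over $\Omega$ asks for $x\in C_0(F(x))$. Its residual is

$$\operatorname{res}_\Omega(x)=\min_{a\in C_0(b)}\big(|x-a|_1+|F(x)-b|_1\big)+|\langle x,F(x)\rangle| ,$$

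where the minimum is over all complementary pairs $(a,b)$.

The next three propositions collect known facts.

**Proposition 2.1** [9]

**(a)** *The cone $\Omega$ is self-dual, and $a_+$ is the projection of $a$ onto it.*

**(b)** *Let $w\in\operatorname{int}\Omega$ and $W=P(w^{1/2})$. Then $W$ is self-adjoint, its eigenvalues are among the numbers $\sqrt{w_iw_j}$, and $W^s=P(w^{s/2})$ for real $s$. Moreover, $W\Omega=\Omega$, and $(Wa)^{-1}=W^{-1}a^{-1}$ for invertible $a$. If $a$ and $w$ share a spectral frame, then $Wa=w\circ a$.*

**(c)** *The mapping $-C_\nu$ is the subdifferential of $-(\nu/n)\log\det$ for $\nu>0$, and of the indicator of $\Omega$ for $\nu=0$. Hence it is maximal monotone.*

**Proposition 2.2** [2] *Adding a continuous, everywhere defined monotone mapping preserves maximal monotonicity. If $\Psi$ is maximal monotone and strongly monotone with modulus $\alpha$, then it has a unique zero $\hat z$, and $\|z-\hat z\|\le\|t\|/\alpha$ whenever $t\in\Psi(z)$. For $\lambda>0$, the solution of $0\in\Psi(z)+\lambda(z-y)$ is Lipschitz in $y$ with constant $\lambda/(\lambda+\alpha)$.*

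A solution $x^*$ of NCP($F$) is *BD-regular* if all matrices in the B-subdifferential $\partial_B\Phi(x^*)$ are nonsingular.

**Proposition 2.3** [8, 22, 24]

**(a)** *The function $\phi$ is 2-Lipschitz in each argument. Also, $|\min(a,b)|\le2|\phi(a,b)|$ and $a_-+b_-\le|\phi(a,b)|$.*

**(b)** *Every element of $\partial_B\Phi(x)$ has the form $D_a+D_bF'(x)$ with $a,b\le0$. One is given explicitly in [24, Section 2].*

**(c)** *Let $x^*$ be BD-regular. For $x$ near $x^*$, $\|\Phi(x)\|$ lies between two positive multiples of $\|x-x^*\|$, and the matrices $Z\in\partial_B\Phi(x)$ have uniformly bounded inverses. Uniformly in $Z$,*
$$\Phi(x)-Z(x-x^*)=o(\|x-x^*\|).$$
*If $F'$ is locally Lipschitz, the norm of this remainder is at most a constant times $\|x-x^*\|^2$.*

Part (a) gives $\operatorname{res}(x)\le2\operatorname{res}_\Omega(x)$ on the orthant.

## 3. Newton-type algorithm with a global rate

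The algorithm has parameters $R,T\ge1$ and $K=2^J$, where $J\ge0$ is an integer. Let

$$\omega_R(\delta)=\sup\{\|F'(x)-F'(x')\| : \|x\|,\|x'\|\le10^4\sqrt nR,\ \|x-x'\|\le\delta\}.$$

In this section we assume that some solution $x^*$ satisfies

$$\|x^*\|_\infty\le R,\qquad \max\left\{\|F(x^*)\|_\infty,\ \|F(0)\|_\infty,\ KR\,\omega_R(\sqrt nRK^{-3/2})\right\}\le T. \tag{3}$$

We work with $f(u)=F(Ru)/T$. The points $u^*=x^*/R$ and $v^*=f(u^*)$ are complementary, and $e-u^*$ and $e-v^*$ lie in $\Omega$. Let $\omega$ be the modulus of continuity of $f'$ on $\{|u|\le10^4\}$ in the norm $|\cdot|$. It is subadditive, and (3) gives $\omega(K^{-3/2})\le1/K$.

For a triple $(u,a,b)$, put $v=f(u)$, $p=a-u$, $q=b-v$ and

$$E(u,a,b)=|p|_1+|q|_1+\langle b,p_+\rangle+\langle a,q_+\rangle+|p|^2+|q|^2+|\langle u,v\rangle| .$$

We call the triple *$\mu$-admissible* if

$$a\in C_\mu(b),\qquad E(u,a,b)\le16\mu,\qquad |a|^2+|b|^2\le10^4 .$$

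Since $|f(0)|\le1$, the triple $(0,e,e)$ has $E\le11$ and is 1-admissible.

A stage of the algorithm starts from a $\mu$-admissible triple $(\bar u,\bar a,\bar b)$, where $\mu=\kappa^{-2}$ and $\kappa\in\{1,2,4,\dots,K\}$. Bars will mark the quantities belonging to this triple. The stage has a target $\nu\in\{\mu/4,0\}$.

Let $c=2^{-11}$ and $\tau=2^{-6}$. With $\bar b=\sum_i\bar b_ie_i$, define

$$w=\sum_i\operatorname{median}\{\kappa^{-1},\kappa\bar b_i,\kappa\}\,e_i,\quad W=P(w^{1/2}),\quad\gamma=\frac c\kappa,\quad A=\gamma W,\quad B=\gamma W^{-1}.$$

Here $\kappa\bar b_i=(\bar b_i/\bar a_i)^{1/2}$, which is the square root mentioned in Section 1. By Proposition 2.1, the spectra of $A$ and $B$ lie in $[c\mu,c]$. Since $\bar a_i\bar b_i=\mu$, we also have

$$\gamma w_i\le c(\bar b_i+\mu),\qquad \gamma/w_i\le c(\bar a_i+\mu). \tag{4}$$

Put $p^0=\tau\bar p_+$ and $q^0=\tau\bar q_+$. The stage approximately solves

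$$a-u=p^0+Bb,\qquad b-f(u)=q^0+Aa,\qquad a\in C_\nu(b). \tag{5}$$

To write (5) as a monotone inclusion, give the pairs $z=(u,b)$ the Hilbert norm

$$\|z\|_W^2=\langle Wu,u\rangle+\langle W^{-1}b,b\rangle ,$$

so that $|u|^2+|b|^2\le\kappa\|z\|_W^2$. Define

$$L(z)=\Big(\gamma(u+p^0)+W^{-1}\big(q^0-(1-\gamma^2)b\big),\ \ W(u+p^0)+\gamma b\Big),$$

$$\Psi(z)=\big(W^{-1}f(u),\,-WC_\nu(b)\big)+L(z). \tag{6}$$

Because $AB=\gamma^2I$, system (5) is equivalent to $0\in\Psi(z)$.

In the norm $\|\cdot\|_W$, the affine mapping $L=(L_1,L_2)$ is 2-Lipschitz. The quadratic form of its linear part is $\gamma\|z\|_W^2+\gamma^2\langle u,b\rangle\ge\frac\gamma2\|z\|_W^2$. Thus $\Psi$ is maximal monotone and strongly monotone with modulus $\gamma/2$. We denote its zero by $\hat z=(\hat u,\hat b)$, and the solution of (5) by $(\hat u,\hat a,\hat b)$.

We approach $\hat z$ through proximal problems

$$0\in\Psi(z)+\lambda(z-y),\qquad\lambda\ge24,\quad y=(y_1,y_2). \tag{7}$$

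A *Newton step* with weight $\lambda$ and center $y$ takes $z=(u,b)$ to $\tilde z=(\tilde u,\tilde b)$, where

$$(\lambda W+f'(u))(\tilde u-u)=-f(u)-W\big(L_1(z)+\lambda(u-y_1)\big), \tag{8}$$

$$\lambda\tilde b-W\tilde a=\lambda y_2-L_2(z),\qquad\tilde a\in C_\nu(\tilde b). \tag{9}$$

The linear system (8) is uniquely solvable because $f'(u)$ is positive semidefinite. On the orthant, its matrix is the Jacobian plus a positive diagonal matrix, as in [24] up to row scaling. By Proposition 2.1 (b), system (9) is solved by

$$\tilde a=\tfrac12W^{-1/2}(s'-s),\qquad \tilde b=\tfrac1{2\lambda}W^{1/2}(s'+s),$$

where $s=W^{-1/2}(\lambda y_2-L_2(z))$ and $s'=(s^2+4\lambda\nu e)^{1/2}$. The step also supplies the element

$$\tilde t=(W^{-1}f(\tilde u),-W\tilde a)+L(\tilde z)\in\Psi(\tilde z).$$

The following procedure solves (7) from a predictor $\pi$, with tolerance $\eta$.

**Procedure S$(\lambda,y,\pi,\eta)$.** For $M=1,2,4,\dots$, make the following trial.

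1. Starting at $\pi$, for $j=1,\dots,M$ take one Newton step with weight $\lambda M/j$ and center $\frac jMy+(1-\frac jM)\pi$.
2. Take $M$ more Newton steps with weight $\lambda$ and center $y$.
3. If the last step satisfies $\|\tilde t+\lambda(\tilde z-y)\|_W\le\lambda\eta$, return $\tilde z$, $\tilde a$ and $\tilde t$.

By Proposition 2.2, the returned point is within $\eta$ of the solution of (7).

**Algorithm 1.**

**Step 1:** Set $(\bar u,\bar a,\bar b):=(0,e,e)$ and $\kappa:=1$.

**Step 2:** Set $\mu:=\kappa^{-2}$. Let $\nu:=\mu/4$ if $\kappa<K$, and $\nu:=0$ if $\kappa=K$. Form $\Psi$. Set $h:=\gamma/48$, $z^{-1}:=z^0:=(\bar u,\bar b)$ and $l:=1$.

**Step 3:** Put
$$\beta_l=h^{-2}(1+h)^{-l},\qquad\lambda_l=24+\beta_l,\qquad\sigma_l=2h\beta_l,\qquad\eta_l=h^3(1+h)^{-l}.$$
Obtain $z^l=(u^l,b^l)$, $a^l$ and $t^l$ from
$$\mathrm S\Big(\lambda_l+\sigma_l,\ \frac{\lambda_lz^{l-1}+\sigma_lz^0}{\lambda_l+\sigma_l},\ 2z^{l-1}-z^{l-2},\ \eta_l\Big).$$

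**Step 4:** If $E(u^l,a^l,b^l)>4\mu$ or $|a^l|^2+|b^l|^2>10^4$, increase $l$ by one and go to Step 3.

**Step 5:** If $\kappa=K$, output $x=Ru^l$. Otherwise set $(\bar u,\bar a,\bar b):=(u^l,a^l,b^l)$, double $\kappa$ and go to Step 2.

The test in Step 4 makes the starting triple of every stage admissible. Our first lemma shows that the exact solution of (5) passes this test with room to spare, and lies close to $z^0$.

**Lemma 3.1** *Let $\rho=300\kappa^{-1/2}$. Then*

$$E(\hat u,\hat a,\hat b)\le3\mu,\qquad|\hat a|^2+|\hat b|^2\le4096,\qquad\|\hat z\|_W\le\rho,\qquad\|z^0-\hat z\|_W\le\rho .$$

**Proof.** We omit the hats on $u,a,b$. By (5), $p,q\in\Omega$. Put

$$m=\langle e,p+q\rangle,\qquad Q=\langle Aa,a\rangle+\langle Bb,b\rangle,\qquad S=|p|^2+|q|^2,$$

$$G=\langle a,q\rangle+\langle b,p\rangle=Q+\tau\big(\langle a,\bar q_+\rangle+\langle b,\bar p_+\rangle\big)\ge Q .$$

The spectral bounds on $A$ and $B$, together with admissibility, give

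$$c\mu(|a|^2+|b|^2)\le Q,\qquad S\le32\tau^2\mu+2cQ=\mu/128+2cQ. \tag{10}$$

Consequently,

$$\langle u,v\rangle=\nu-G+\langle p,q\rangle\le\mu/4-G+S/2\le(\mu-G)/2 .$$

Monotonicity between $u$ and $u^*$ gives

$$\langle u,v\rangle\ge\langle u,v^*\rangle+\langle u^*,v\rangle\ge-\langle p,v^*\rangle-\langle u^*,q\rangle\ge-m .$$

Hence

$$G\le\mu+2m,\qquad-m\le\langle u,v\rangle\le\mu/2. \tag{11}$$

Next we compare $u$ with $\bar u$. Since $w$, $\bar a$ and $\bar b$ share a frame, (4) yields

$$\bar Q:=\langle A\bar a,\bar a\rangle+\langle B\bar b,\bar b\rangle\le c\mu\big(\langle e,\bar a+\bar b\rangle+|\bar a|^2+|\bar b|^2\big)\le c\mu(142+10^4)\le5\mu .$$

Let $X=\langle a,\bar b\rangle+\langle b,\bar a\rangle$. Expanding $\langle u-\bar u,v-\bar v\rangle\ge0$ gives

$$X\le\langle u,v\rangle+\langle\bar u,\bar v\rangle+\big[\langle a,\bar q\rangle+\langle b,\bar p\rangle\big]+\big[\langle p,\bar b\rangle+\langle q,\bar a\rangle\big]+\big[-\langle p,\bar q\rangle-\langle q,\bar p\rangle\big].$$

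The three brackets are at most, respectively,

$$64(G-Q),\qquad\tau\big(\langle\bar b,\bar p_+\rangle+\langle\bar a,\bar q_+\rangle\big)+\frac{Q+\bar Q}2,\qquad\frac{S+|\bar p|^2+|\bar q|^2}2 .$$

Apart from $\bar Q/2$, the terms involving only barred quantities sum to at most $E(\bar u,\bar a,\bar b)\le16\mu$. By (10) and (11), therefore,

$$X\le20\mu+64G\le128(\mu+m).$$

We now bound $m$. Since $Ae=\gamma w$ and $Be=\gamma w^{-1}$, it follows from (4), (10) and (11) that

$$m\le16\tau\mu+cX+c\mu(|a|+|b|)\le\frac\mu4+\frac{\mu+m}{16}+\sqrt{2c\mu(\mu+2m)}\le\frac\mu4+\frac3{32}(\mu+m).$$

Thus $m\le11\mu/29\le2\mu/5$. This implies $Q\le G\le9\mu/5$, $S\le\mu/64$ and $|\langle u,v\rangle|\le\mu/2$. Since $E=m+G+S+|\langle u,v\rangle|$, the first assertion follows. The second follows from (10).

Finally, $\gamma\|\hat z\|_W^2\le2Q+2cS\le4\mu$ and $\gamma\|z^0\|_W^2\le2\bar Q+2c|\bar p|^2\le16\mu$. As $6\sqrt{\mu/\gamma}\le\rho$, the last two assertions hold. □

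Put $r=\kappa^{-3/2}K^{-1/2}$. Then $\sqrt\kappa\,r=(K/\kappa)K^{-3/2}$, and $K/\kappa$ is an integer. Subadditivity gives $\kappa\,\omega(\sqrt\kappa\,r)\le1$, and hence

$$\kappa\,\omega(\sqrt\kappa\,\Delta)\le1+\Delta/r\qquad(\Delta\ge0). \tag{12}$$

This lets us bound the cost of Procedure S by the error of its predictor.

**Lemma 3.2** *Let $\zeta$ solve (7), and let $\delta=\|\pi-\zeta\|_W$. Suppose that $|u|\le10^4$ for every $z=(u,b)$ with $\|z-\pi\|_W\le2\delta$. Then Procedure S stops after $O(1+\delta/r+\log(1+\delta/\eta))$ Newton steps.*

**Proof.** First consider one Newton step from a point $z$ of this ball, and let $\Delta=\|z-\zeta\|_W$. Subtract the equations for $\zeta$ from (8) and (9), written in the form (6), and take the $W$-inner product with $\tilde z-\zeta$. The contributions of $f'(u)$ and $-C_\nu$ are nonnegative. The Taylor remainder of $f$, premultiplied by $W^{-1}$, has $W$-norm at most $\kappa\,\omega(\sqrt\kappa\Delta)\Delta$. Since $L$ is 2-Lipschitz, (12) gives

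$$\lambda\|\tilde z-\zeta\|_W\le(3+\Delta/r)\Delta .$$

As $\lambda\ge24$, we obtain

$$\Delta\le\lambda r/8\quad\Longrightarrow\quad\|\tilde z-\zeta\|_W\le\Delta/4. \tag{13}$$

If $\Delta\le\lambda r/8$ and $\tilde z$ also lies in the ball, the same remainder estimate gives

$$\|\tilde t+\lambda(\tilde z-y)\|_W\le(3+\|\tilde z-z\|_W/r)\|\tilde z-z\|_W\le\lambda\Delta. \tag{14}$$

Now consider a trial with $M\ge2\delta/r$. Its $j$th problem, for $1\le j\le M$, is

$$0\in\Psi(z)+\lambda(z-y)+\lambda(M/j-1)(z-\pi).$$

Let $\zeta_j$ be its solution, so that $\zeta_M=\zeta$. Monotonicity gives $\langle\zeta_j-\pi,\zeta_j-\zeta\rangle_W\le0$, whence $\|\zeta_j-\pi\|_W\le\delta$. For $j\ge2$, the point $\zeta_{j-1}$ has residual at most $\lambda M\delta/(j(j-1))$ in the $j$th problem. Proposition 2.2 therefore gives $\|\zeta_j-\zeta_{j-1}\|_W\le\delta/(j-1)$.

We claim that the $j$th iterate lies within $\delta/j$ of $\zeta_j$, and hence in the ball. The $j$th step starts at distance at most $4\delta/j$ from $\zeta_j$: for $j=1$ the distance is at most $\delta$, and for $j\ge2$ it is at most $2\delta/(j-1)$ by induction. Since $4\delta/j\le(\lambda M/j)r/8$, implication (13) with weight $\lambda M/j$ proves the claim.

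Implication (13) also applies to the remaining $M$ steps, the last of which starts within $4^{1-M}\delta$ of $\zeta$. By (14), the trial succeeds if $4^{1-M}\delta\le\eta$. A trial takes $2M$ steps and $M$ doubles, so the stated bound follows. □

A single predictor may be poor, but the predictors of a stage are good on average.

**Lemma 3.3** *The stage with parameter $\kappa$ ends after $O(\kappa\log^2(2\kappa)+\sqrt{\kappa K}\log(2\kappa))$ Newton steps.*

**Proof.** For the analysis, continue the stage indefinitely, ignoring Step 4. Define an exact sequence by $\xi^0=z^0$ and

$$-\lambda_ld^l-\sigma_l(\xi^l-z^0)\in\Psi(\xi^l),\qquad d^l=\xi^l-\xi^{l-1}, \tag{15}$$

and put $d^0=0$.

*Boundedness.* Each center is a convex combination of the previous iterate and $z^0$. Proposition 2.2 and induction give

$$\|\xi^l-\hat z\|_W\le\rho,\qquad\|z^l-\xi^l\|_W\le\sum_{i\le l}\eta_i\le h^2\le\rho .$$

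The exact solution of the $l$th call to Procedure S is also within $h^2$ of $\xi^l$. The predictor error $\delta_l$ of that call therefore satisfies

$$\delta_l\le8\rho,\qquad\delta_l\le\|d^l-d^{l-1}\|_W+4h^2. \tag{16}$$

The predictor has $W$-norm at most $7\rho$. Points within $2\delta_l$ of it thus satisfy $|u|\le23\rho\sqrt\kappa<10^4$. By induction, Lemma 3.2 applies to every call.

*Number of calls.* Let $\Delta_l=\|z^l-\hat z\|_W$. Since $\gamma/2=24h$, we have $\lambda_l+\sigma_l+\gamma/2\ge(1+h)\lambda_l$. Proposition 2.2 gives

$$\Delta_l\le\frac{\Delta_{l-1}}{1+h}+\sigma_l\rho+\eta_l,\qquad\text{so}\qquad\Delta_l\le\big(\rho+l(2\rho/h+h^3)\big)(1+h)^{-l}.$$

The stopping test of Procedure S implies

$$\|t^l\|_W\le\lambda_l\|z^l-z^{l-1}\|_W+\sigma_l\|z^l-z^0\|_W+(\lambda_l+\sigma_l)\eta_l .$$

As $h$ is an absolute constant times $1/\kappa$, we get $\Delta_l+\|t^l\|_W=O(l\kappa^3(1+h)^{-l})$.

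Now use the identity $(W^{-1}f(u^l),-Wa^l)=t^l-L(z^l)$ and its counterpart at $\hat z$. They show that $(u^l,f(u^l),a^l,b^l)$ differs from $(\hat u,f(\hat u),\hat a,\hat b)$ by $O(l\kappa^4(1+h)^{-l})$ in the norm $|\cdot|$.

Within unit distance of the latter point, $E$ is a Lipschitz function of $(u,v,a,b)$ with an absolute constant. By Lemma 3.1, the test in Step 4 is passed once the difference is a small absolute multiple of $\mu$. This happens within $N=O(\kappa\log(2\kappa))$ calls, and we may take $N\ge\kappa$.

*Predictor errors.* Let $l\ge2$, and apply strong monotonicity to (15) at $l$ and $l-1$. We have

$$\lambda_l+\sigma_l+\gamma/2-\lambda_{l-1}=h\lambda_l,\qquad0\le\sigma_{l-1}-\sigma_l\le2h^2\lambda_l,\qquad\|\xi^{l-1}-z^0\|_W\le2\rho .$$

It follows that

$$\lambda_{l-1}\langle d^l-d^{l-1},d^l\rangle_W\le h\lambda_l\|d^l\|_W\big(4h\rho-\|d^l\|_W\big)\le4h^3\rho^2\lambda_l .$$

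Since $\lambda_l\le\lambda_{l-1}$,

$$\|d^l\|_W^2-\|d^{l-1}\|_W^2+\|d^l-d^{l-1}\|_W^2\le8h^3\rho^2=O(\kappa^{-4}). \tag{17}$$

To bound $d^1$, insert $(\nu/\mu)\bar a\in C_\nu(\bar b)$ in (6). By admissibility, the resulting element of $\Psi(z^0)$ has the form $(W^{-1}g_1,Wg_2)$ with $|g_1|,|g_2|=O(1)$. Its $W$-norm is $O(\sqrt\kappa)$. Proposition 2.2 then gives $\|d^1\|_W=O(\sqrt\kappa/\lambda_1)=O(\kappa^{-3/2})$.

Summing (17), we obtain $\sum_{l\le N}\|d^l-d^{l-1}\|_W^2=O(N\kappa^{-4})$. By (16) and the Cauchy–Schwarz inequality, $\sum_{l\le N}\delta_l=O(N\kappa^{-2})$.

Finally, $\log(1+\delta_l/\eta_l)=O(\log(2\kappa))$ for $l\le N$. By Lemma 3.2, the total number of Newton steps is $O(N\log(2\kappa)+N\kappa^{-2}/r)$, which is the stated bound. □

We can now prove the main result.

**Theorem 3.1** *Let $\Omega$ be a symmetric cone, and let $F$ be monotone and continuously differentiable. Suppose that a solution $x^*$ and the parameters $R,T\ge1$ and $K=2^J$ satisfy (3). Then Algorithm 1 stops after $O(K\log^2(2K))$ linear systems, and its output satisfies*

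$$\operatorname{res}_\Omega(x)\le4RT/K^2 .$$

*The numbers of evaluations of $F$ and $F'$ and of spectral decompositions obey the same bound as the number of linear systems. For NCP($F$), the output satisfies $\operatorname{res}(x)\le8RT/K^2$.*

**Proof.** Sum the bound of Lemma 3.3 over $\kappa=1,2,4,\dots,K$. Each Newton step uses one linear system and $O(1)$ of the other operations.

The last stage has $\nu=0$. Its final triple therefore satisfies $a\in C_0(b)$ and $E(u,a,b)\le4/K^2$. The pair $(Ra,Tb)$ is complementary, so

$$\operatorname{res}_\Omega(Ru)\le R|p|_1+T|q|_1+RT|\langle u,v\rangle|\le4RT/K^2 .\qquad\square$$

**Corollary 3.1** *Let $F$ be monotone with an $H$-Lipschitz Jacobian, and let $x^*$ be a solution. Let $R\ge\max\{1,\|x^*\|_\infty\}$, $T_0\ge\max\{1,\|F(x^*)\|_\infty,\|F(0)\|_\infty\}$ and $0<\varepsilon\le1$. Let $K$ be the least power of two such that*

$$K\ge\max\left\{\Big(\frac{4RT_0}\varepsilon\Big)^{1/2},\ \Big(\frac{4\sqrt nHR^3}\varepsilon\Big)^{2/5}\right\},$$

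*and let $T=\max\{T_0,\sqrt nHR^2K^{-1/2}\}$. Then Algorithm 1 attains $\operatorname{res}_\Omega(x)\le\varepsilon$ with $O(K\log^2(2K))$ linear systems.*

**Proof.** Since $\omega_R(\delta)\le H\delta$, condition (3) holds. The choice of $K$ gives $4RT/K^2\le\varepsilon$. □

## 4. Retaining superlinear convergence

We return to NCP($F$), remove the need to know $R$ and $T$, and recover the local rates of [24].

Define a *background process* with rounds $m=1,2,\dots$. Round $m$ runs Algorithm 1 for every choice

$$R=2^i,\quad T=2^{i'},\quad K=2^J,\qquad0\le i,i'\le2m,\quad0\le J\le m .$$

A run is abandoned if it has not finished after $2^m$ linear systems. All steps are well defined even when (3) fails. We alternate this process with a perturbed Newton step of the kind used in [24].

**Algorithm 2.**

**Step 1:** Take any $x^0\in\mathbb R^n$, and set $k:=0$.

**Step 2:** Stop if $\Phi(x^k)=0$. Otherwise take $Z_k\in\partial_B\Phi(x^k)$ and solve
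$$G_kd^k=-\Phi(x^k),\qquad G_k=Z_k-\|\Phi(x^k)\|\,(I+F'(x^k)).$$

**Step 3:** Advance the background process by one linear system.

**Step 4:** Let $x^{k+1}$ minimize $\operatorname{res}$ among $x^k$, $x^k+d^k$ and any output produced in Step 3. Increase $k$ by one and go to Step 2.

By Proposition 2.3 (b), $G_k=D_a+D_bF'(x^k)$ with $a,b<0$. It is nonsingular because $D_b^{-1}D_a+F'(x^k)$ is positive definite. Each iteration thus solves two uniquely solvable linear systems. Below we suppose that the algorithm does not stop at an exact solution.

**Theorem 4.1** *Let $F$ be monotone and continuously differentiable, and let NCP($F$) have a solution. Then $\operatorname{res}(x^k)$ decreases to zero, and every accumulation point of $\{x^k\}$ is a solution. If $R,T,K\ge1$ are powers of two satisfying (3) and $RT\le K^2$, then*

$$\operatorname{res}(x^k)\le8RT/K^2$$

*after $O(K\log^5(2K))$ iterations.*

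**Proof.** By Theorem 3.1, the run with these parameters is completed in some round $m\ge\log_2K$ with $2^m=O(K\log^2(2K))$. The rounds up to $m$ use $O(m^32^m)$ linear systems. Step 4 then gives the stated bound.

For convergence, fix a power of two $R\ge\max\{1,\|x^*\|_\infty\}$. Since $\omega_R(\delta)\to0$ as $\delta\to0$, condition (3) can be met with $T=o(K)$ as $K\to\infty$. Hence $\operatorname{res}(x^k)\to0$. The assertion on accumulation points follows by continuity. □

In particular, under the hypotheses of Corollary 3.1, Algorithm 2 attains the same bound up to constant and logarithmic factors, without knowing $R$, $T_0$ or $H$.

For the local rate, we do not have to assume that an accumulation point exists.

**Lemma 4.1** *If $x^*$ is an isolated solution and $\Phi(x^k)\to0$, then $x^k\to x^*$.*

**Proof.** The mapping $x\mapsto z=x+F(x)$ is a homeomorphism of $\mathbb R^n$. Define $\Gamma(z)=2\min(x,F(x))$. Then $z-\Gamma(z)$ is the vector of absolute values of $x-F(x)$, which is a nonexpansive function of $z$ because $F$ is monotone. Therefore

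$$(\Gamma(z)-\Gamma(z'))^T(z-z')\ge\tfrac12\|\Gamma(z)-\Gamma(z')\|^2 .$$

Let $z^*=x^*+F(x^*)$. For each small $\delta>0$, there is $\alpha>0$ such that $\|\Gamma\|\ge\alpha$ on the sphere of radius $\delta$ about $z^*$. For a unit vector $d$ and $s\ge\delta$, it follows that

$$\|\Gamma(z^*+sd)\|\ge d^T\Gamma(z^*+sd)\ge d^T\Gamma(z^*+\delta d)\ge\alpha^2/(2\delta).$$

By Proposition 2.3 (a), $\Gamma(x^k+F(x^k))\to0$. Hence $x^k+F(x^k)\to z^*$, and so $x^k\to x^*$. □

**Theorem 4.2** *Let $F$ be monotone and continuously differentiable, and let NCP($F$) have a BD-regular solution $x^*$. Then the iterates of Algorithm 2 converge to $x^*$ Q-superlinearly. If $F'$ is locally Lipschitz, they converge Q-quadratically.*

**Proof.** By Proposition 2.3 (c), $x^*$ is isolated. Theorem 4.1 and Lemma 4.1 give $x^k\to x^*$. Since $\|G_k-Z_k\|$ is at most a constant times $\|x^k-x^*\|$, the inverses $G_k^{-1}$ are eventually bounded. Moreover,

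$$x^k+d^k-x^*=G_k^{-1}\big[Z_k(x^k-x^*)-\Phi(x^k)+(G_k-Z_k)(x^k-x^*)\big].$$

This vector is $o(\|x^k-x^*\|)$. In the Lipschitz case, its norm is at most a constant times $\|x^k-x^*\|^2$.

Near $x^*$, we have $c_1\|x-x^*\|\le\operatorname{res}(x)\le c_2\|x-x^*\|$ for some $c_1,c_2>0$. Step 4 therefore gives

$$\|x^{k+1}-x^*\|\le(c_2/c_1)\|x^k+d^k-x^*\|$$

for large $k$, which proves both rates. □

## 5. Hard examples for scalar step sizes

We now show that the rate $\tilde O(k^{-2})$ on affine problems is out of reach for first-order methods, and for Douglas–Rachford splitting with any scalar step sizes. The examples are optimality systems of linear programs. The proof uses the resisting-oracle technique of [20].

Consider a deterministic method for $F(x)=Mx+q$ that knows $q$ and accesses $M$ through $k$ operations. Each operation has the form $z\mapsto Mz$, $z\mapsto M^Tz$ or $z\mapsto(\sigma I+M)^{-1}z$, where $z$ and the scalar $\sigma$ may be chosen adaptively.

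**Proposition 5.1** *Let $m\ge4k+4$ be an integer, and let $n=4(k+3)m$. For every such method there is a monotone affine problem with $\|M\|=1$ and a solution satisfying $\|x^*\|_\infty,\|F(x^*)\|_\infty,\|q\|_\infty\le3$, on which the output $x$ has*

$$\operatorname{res}(x)\ge\frac1{24(k+3)} .$$

**Proof.** Put $N=k+2$, and split the coordinates of $\mathbb R^{n/2}$ into $2(N+1)$ blocks of size $m$. We shall choose vectors $b_0,\dots,b_N,c_0,\dots,c_N$, each supported on its own block. Each will have entries in $[-1,1]$, sum zero and squared norm $m/2$.

The vectors $d_j=b_j+c_j-b_{j+1}+c_{j+1}$, for $0\le j<N$, are mutually orthogonal with squared norm $2m$. Let $\Lambda$ be the union of the blocks of $b_1,\dots,b_N$, and let $\Lambda'$ be its complement. Define

$$U=I-\frac1m\sum_{j<N}d_jd_j^T,\qquad M=\begin{pmatrix}0&-U\\U&0\end{pmatrix},\qquad q=\begin{pmatrix}2\cdot\mathbf 1_{\Lambda'}\\-d_0/2\end{pmatrix}.$$

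Then $M^T=-M$ and $M^2=-I$. Thus $(\sigma I+M)^{-1}=(\sigma I-M)/(1+\sigma^2)$, and every operation reduces to one product with $M$.

Fix $b_0,c_0,b_1,c_1$ at the start, which determines $q$. At query $l$, choose $b_{l+1}$ and $c_{l+1}$ orthogonal to both halves of all queries so far. Later choices will be orthogonal to them too, so the answer depends only on vectors already fixed. After the output $x=(\xi,\eta)$, choose $b_N$ and $c_N$ orthogonal to all those halves and to $\xi$.

These choices are possible. Each imposes at most $2k+2\le m/2$ homogeneous equations on a block. A vertex of the corresponding section of $[-1,1]^m$ has at least $m/2$ entries equal to $\pm1$, and can be scaled down to squared norm $m/2$.

Let $\xi^*=2\cdot\mathbf 1_\Lambda+\sum_{j=1}^Nb_j$ and $\eta^*=\mathbf 1_{\Lambda'}$. Then $U\xi^*=\xi^*+d_0/2$ and $U\eta^*=\eta^*$. Hence $x^*=(\xi^*,\eta^*)$ has $F(x^*)=(\eta^*,\xi^*)$, and it is a solution with the stated bounds.

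Write $F(x)=(g,g')$. Skew symmetry gives $x^TF(x)=\eta^{*T}(\xi+g')+\xi^{*T}(\eta+g)$. With Proposition 2.3 (a), this implies

$$\sum_{i\in\Lambda'}(|\xi_i|+|g'_i|)\le|x^TF(x)|+3\big(\|x_-\|_1+\|F(x)_-\|_1\big)\le3n\operatorname{res}(x). \tag{18}$$

For $t=\sum_{j=0}^Nc_j$, we have $Ut=b_N-b_0-\sum_{j=1}^{N-1}c_j$ and $t^Tg'=(Ut)^T\xi-m/2$. Since $b_N^T\xi=0$,

$$m/2=(Ut-b_N)^T\xi-t^Tg' .$$

Both $t$ and $Ut-b_N$ are supported on $\Lambda'$ and have entries in $[-1,1]$. So (18) gives $m/2\le3n\operatorname{res}(x)$, which is the claim. □

On all these examples, Algorithm 1 with $R=T=3$ attains $\operatorname{res}(x)\le72/K^2$ with $O(K\log^2(2K))$ linear systems.

## 6. Concluding remark

For solvable monotone problems, we have obtained an explicit global rate that counts every linear system and holds on all symmetric cones. On the orthant, it is compatible with the local rates of [24].

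The gain concerns the mean absolute residual and the mean gap, under the bounds (3). We claim no improvement for the Euclidean or maximum norm of $\Phi$, and no optimality among methods that use general scalings. At high accuracy, the path-following bound $\tilde O(\sqrt n)$ remains better for affine problems. Our absolute constants are large, and the algorithms have not been tested numerically.
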